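\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\eps}{\varepsilon}

\title{The Onset of the Central Limit Theorem\\ for Asynchronous Averaged Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples asynchronous averaged Q-learning needs before its error is Gaussian. Let $\gamma$ be the discount factor, $\rho$ the smallest visitation probability, and $L$ the constant in the smoothness assumption behind the known central limit theorems. Up to logarithms and an additive mixing term, the worst-case answer is $K_*=L^2\rho^{-1}(1-\gamma)^{-5}$. After $K\gg K_*$ samples, each entry of the normalized error is within Wasserstein distance $\tilde O(L\rho^{-1}(1-\gamma)^{-4}K^{-1/2})$ of a centered normal law. No estimator improves on this threshold or this rate. Before $K_*$, Q-learning also loses the minimax rate, and we determine by how much. At constant accuracy, its worst-case sample complexity under the best stepsizes and averaging weights has horizon exponent $7/2$.
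\end{abstract}

\section{Introduction}

Q-learning \cite{watkins} estimates the optimal action-value function of a Markov decision process (MDP) from a stream of transitions, changing one table entry at a time. It is a stochastic approximation scheme, and Polyak--Ruppert averaging \cite{polyak} turns its iterates into an asymptotically normal estimator. To build confidence intervals on this central limit theorem (CLT), one has to know from which sample size $K$ it can be trusted. In reinforcement learning the answer is governed by the problem parameters, because the horizon $H=(1-\gamma)^{-1}$ is large and the smallest visitation probability $\rho\le 1/(|\cS||\cA|)$ is tiny.

X.~Li et al.\ \cite{xli} proved a functional CLT for synchronous averaged Q-learning under a quadratic smoothness assumption with a constant $L$. Under the same assumption, Liu \cite{liu25} gave the first non-asymptotic CLT for asynchronous updates. His Wasserstein bound is $\tilde O(\sqrt{|\cS||\cA|}\,\rho^{-2}H^{3}K^{-1/6})$ for $K\ge(H/\rho)^{12}$. Rubtsov et al.\ \cite{rubtsov} obtained the rate $K^{-1/6}$ over rectangles under a uniform action gap. Liu \cite{liu26} then showed that $K^{-1/4}$ is the sharp rate for polynomial stepsizes when the target has the limiting covariance. These last two rates carry problem-dependent constants, and none of the three papers identifies when normality sets in.

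A similar question is open for the size of the error. The minimax sample complexity grows as $H^3$ \cite{azar} and is attained with variance reduction \cite{wainwright,khamaru}. Plain Q-learning needs $H^4$ in general, because the maximum over actions overestimates \cite{gli}; see \cite{peng} for a refined upper bound and \cite{zhang24,zhang26} for the bias at exact ties. Under the smoothness assumption, however, averaged Q-learning attains the minimax rate once $K$ is large enough \cite{xli}. To our knowledge, neither the necessary sample size nor the behavior before it was known.

This paper shows that both transitions occur at $K_*\approx L^2H^5/\rho$. We prove a CLT whose entrywise rate is optimal among all estimators in $K$, $\rho$, $\gamma$ and $L$ simultaneously, up to logarithms. We also find the sample complexity of Q-learning on both sides of $K_*$. The upper bounds rest on one estimate: the exponential moments of the iterates obey a soft Bellman inequality, whose temperature can be matched to the gaps of the MDP.

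\section{Preliminaries}

Consider a finite MDP $\langle\cS,\cA,P,r,\gamma\rangle$ with $|r|\le1$ and $\gamma\in[1/2,1)$. We write $x=(s,a)$ for a state--action pair. Let $Q^*$ and $V^*$ be the optimal value functions and $\pi^*$ a deterministic optimal policy. For a policy $\pi$, put $(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$ and $P^\pi Q=P(\pi Q)$. The norm $\|\cdot\|$ is the maximum norm, and inequalities between arrays are entrywise. Our first assumption is that of \cite{xli,liu25}.

\begin{assumption}\label{asm:L}
For some $L\ge4$, every $Q$ and its greedy policy $\pi$ satisfy
$\|(P^{\pi}-P^{\pi^*})(Q-Q^*)\|\le L\|Q-Q^*\|^2$.
\end{assumption}

Let $g(s,a)=V^*(s)-Q^*(s,a)$ and $\gap(s)=\min_{a\ne\pi^*(s)}g(s,a)$. By Lemma~\ref{lem:margin}, the assumption is equivalent to
\begin{equation}\label{eq:margin}
P\big(\gap(s')\le t\mid x\big)\le Lt/4\qquad\text{for all $x$ and all $t>0$.}
\end{equation}
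This is a margin condition of the kind used in \cite{farahmand}. Unlike a uniform gap, it allows very small gaps at states that are rarely entered.

The data are transitions $(x_k,s_k')$ with $s_k'\sim P(\cdot|x_k)$. Our main model is a \emph{single trajectory}, where $s_{k+1}=s_k'$ and a fixed behavior policy chooses the actions. We also allow \emph{independent sampling}, where the $x_k$ are i.i.d.

\begin{assumption}\label{asm:mix}
The chain $\{x_k\}$ has a stationary law $p$ with $\min_xp(x)\ge\rho>0$. From every initial pair, the law of $x_\tau$ is within total variation distance $1/4$ of $p$.
\end{assumption}

Starting from $\|Q_0\|\le H$, asynchronous Q-learning changes only the visited entry:
\[
Q_{k+1}(x_k)=(1-\alpha_k)Q_k(x_k)+\alpha_k\big(r(x_k)+\gamma\max_aQ_k(s_k',a)\big).
\]
With stepsizes in $[0,1]$, all iterates satisfy $\|Q_k\|\le H$. In the upper bounds, $K$ is a multiple of $4$ and $\alpha_k=\min\{1,\alpha(k+b)^{-\beta}\}$ with $\alpha,b>0$ and $\beta\in[0,1]$. We set
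\[
\bar Q_K=\frac2K\sum_{k=K/2}^{K-1}Q_k,\qquad X_K=\sqrt{K/2}\,(\bar Q_K-Q^*),\qquad \ba=\alpha_K,\qquad\Lambda=\frac{\ba\rho K}{H}.
\]
Thus $\Lambda$ is the length of the run in units of the relaxation time $H/(\ba\rho)$.

The noise at the fixed point is the martingale difference $\xi_k=\gamma(V^*(s_k')-PV^*(x_k))$. Let $\sigma^2(x)$ be its variance given $x_k=x$. Put $D=\operatorname{diag}(p)$, $\Sigma=\operatorname{diag}(p\sigma^2)$ and $A=D(I-\gamma P^{\pi^*})$. The limiting and finite-sample covariances are
\[
\Gamma=A^{-1}\Sigma A^{-\top},\qquad
\Gamma_K=\frac2K\sum_{j=K/4}^{K-1}\Psi_j\Sigma\Psi_j^\top,\qquad
\Psi_j=\alpha_j\sum_{k=\max(j+1,K/2)}^{K-1}\ \prod_{i=j+1}^{k-1}(I-\alpha_iA).
\]
Neither is assumed invertible.

Throughout, $\ell=\log K$. The letters $c,C$ denote positive absolute constants that may change from line to line, and numbered constants are fixed. The notation $\tilde O$ hides only absolute constants and powers of $\ell$.

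\section{Main Results}

The results are expressed through the two scales
\[
\sigma_*=\sqrt{\frac{H^3}{\rho}},\qquad K_*=\frac{L^2H^5+\tau H^2}{\rho}.
\]
The first is the worst-case size of the Gaussian limit: $\Gamma(x,x)\le2\sigma_*^2$ by Lemma~\ref{lem:var}, and $\sigma_*/\sqrt K$ is the minimax rate.

\subsection{Non-Asymptotic Central Limit Theorem}

Let $\cW_1$ be the 1-Wasserstein distance, with cost $\|\cdot\|$ for vectors.

\begin{theorem}\label{thm:clt}
There are absolute constants $C_0,c$ with the following property. Under Assumptions \ref{asm:L} and \ref{asm:mix}, if $C_0\ell\le\Lambda\le c\,\ell^{-2}K/K_*$, then
\begin{align}
\max_x\cW_1\big(X_K(x),\cN(0,\Gamma_K(x,x))\big)&\le\sigma_*\,\tilde O\Big(\Lambda\sqrt{K_*/K}\Big),\label{eq:entry}\\
\cW_1\big(X_K,\cN(0,\Gamma_K)\big)&\le\sigma_*\,\tilde O\Big(\Lambda\sqrt{K_*/K}+\big(\tau/(\rho K)\big)^{1/4}\Big).\label{eq:joint}
\end{align}
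\end{theorem}

The choice $\Lambda=C_0\ell$ is allowed once $K\ge C\ell^3K_*$, and it uses neither $L$ nor $\tau$. If $\tau\le L^2H^3$, the right side of \eqref{eq:entry} is then
\[
\tilde O\left(\frac{L}{\rho(1-\gamma)^4\sqrt K}\right).
\]
Since $\tau/\rho\le K_*$, the whole table becomes jointly Gaussian at the same sample size as a single entry. Finite-sample covariances are also used in \cite{shao,liu26}. Passing to $\Gamma$ slows the rate but does not move the threshold.

\begin{corollary}\label{cor:limit}
Let Assumptions \ref{asm:L} and \ref{asm:mix} hold and $K\ge C\ell^5K_*$. Then
\begin{align*}
\max_x\cW_1\big(X_K(x),\cN(0,\Gamma(x,x))\big)&\le\sigma_*\,\tilde O\big((K_*/K)^{1/4}\big)&&\text{if }\Lambda=C_0\ell(K/K_*)^{1/4},\\
\cW_1\big(X_K,\cN(0,\Gamma)\big)&\le\sigma_*\,\tilde O\big((K_*/K)^{1/6}\big)&&\text{if }\Lambda=C_0\ell(K/K_*)^{1/3}.
\end{align*}
\end{corollary}

The next theorem shows that \eqref{eq:entry} cannot be improved by any method, including model-based ones. An \emph{instance} is an MDP with a sampling scheme that satisfies both assumptions for the given $L,\gamma,\rho,\tau$. Our hard instances have at most six states and three actions.

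\begin{theorem}\label{thm:imp}
Let $\rho\le1/10$, $\tau=2$ and $K\ge H/\rho$, and put
\[
\chi=\frac{\min\{1,\sqrt{K_*/K}\}}{\log^4(2+K/K_*)}.
\]
For every estimator $\hat Q$ based on $K$ transitions, there are an instance and a pair $x$ such that
\[
\cW_1\Big(\sqrt{K/2}\,\big(\hat Q(x)-Q^*(x)\big),\cN(0,v)\Big)\ge c\,\sigma_*\chi\qquad\text{for all }v\in[0,4\sigma_*^2].
\]
This holds under independent sampling. It holds for a single trajectory if $\rho\le c(\chi/H)^2$.
\end{theorem}

The range of $v$ contains the variances in Theorem~\ref{thm:clt} and Corollary~\ref{cor:limit}. For $K\le K_*$, the distance to normality is therefore as large as the worst-case standard deviation of the limit. Exact ties are known to preclude regular estimation \cite{hirano,wei}. Theorem~\ref{thm:imp} measures how much of that obstruction survives Assumption~\ref{asm:L}.

\subsection{Proof Sketch of Theorem \ref{thm:clt}}

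The main difficulty is to show that the iterates stay within $R=\tilde O(H\sqrt{\ba})$ of $Q^*$. The general bound of \cite{gli} is larger by a factor $\sqrt H$, which would give the wrong threshold.

\paragraph{Step 1: Restarting at the Fixed Point} Two runs driven by the same data contract toward each other along each sample path. We may therefore study a copy of the algorithm that is reset to $Q^*$ at time $K/4$. Call its error $\Delta_k$.

\paragraph{Step 2: A Soft Bellman Inequality} We track $e^{\pm\lambda\Delta_k(x)}$ for each entry. The exponential of a maximum is at most a sum, so the maximum over actions becomes a fixed softmax policy of temperature about $1/\lambda$. We pay an entropy term, as in regularized MDPs \cite{geist}, and a variance term. By \eqref{eq:margin} the entropy accumulates to $\tilde O(HL/\lambda^2)$. The variance accumulates to $O(\lambda\ba H^2)$.

\paragraph{Step 3: Handling Markovian Sampling} The exponentials move slowly over one mixing time, so visit indicators can be replaced by their means. We charge the cost to the variance of each entry separately. This keeps $\tau$ in an additive term.

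\paragraph{Step 4: Linearization} The nonlinear remainder in the average is of order $HLR^2$. For the smallest admissible stepsize, $R\approx\sigma_*/\sqrt K$. The remainder is negligible when $HLR\ll1$, that is, when $K\gg L^2H^5/\rho$.

\paragraph{Step 5: Gaussian Approximation} What remains is a weighted sum of the $\xi_k$. For one entry we apply Stein's method to blocks. For the whole table we couple the noise at each pair with its own Brownian motion.

\subsection{Sample Complexity}

For $\eps\in(0,1]$, define
\[
\kappa=\min\big\{H,\max\{1,\sqrt{LH\eps}\}\big\},\qquad
K_\eps=\frac{\kappa H^3}{\rho\eps^2}=\frac1\rho
\begin{cases}
H^3\eps^{-2},&L\eps\le1/H,\\
\sqrt L\,H^{7/2}\eps^{-3/2},&1/H\le L\eps\le H,\\
H^4\eps^{-2},&L\eps\ge H.
\end{cases}
\]

\begin{theorem}\label{thm:sc}
(a) Under Assumptions \ref{asm:L} and \ref{asm:mix}, if $\Lambda=C_0\ell$ and $K\ge C\ell^3(K_\eps+\tau H^2/\rho)$, then
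$\E\max_{K/2\le k\le K}\|Q_k-Q^*\|\le\eps$.

(b) Let $H\ge C$, $\rho\le1/10$, $\tau=2$ and $K\le cK_\eps$. Run Q-learning from $Q_0\equiv H$ with arbitrary deterministic stepsizes in $[0,1]$, and let $\hat Q$ be any deterministic convex combination of $Q_0,\dots,Q_K$. Then some instance has $\E\|\hat Q-Q^*\|\ge\eps$. This holds under independent sampling, and for a single trajectory if $\rho\le c\,\eps^6H^{-10}$.
\end{theorem}

In the middle regime, the best worst-case error after $K$ samples is $(\sigma_*/\sqrt K)(K_*/K)^{1/6}$ up to logarithms. Q-learning thus becomes minimax optimal at the sample size at which it becomes Gaussian.

The exponent $7/2$ has a simple source. Condition \eqref{eq:margin} permits about $LH\delta$ decisions with gap $\delta$ per horizon. If each is overestimated by $\delta$, the total bias reaches $\eps$ at $\delta=\sqrt{\eps/(LH)}$. The hard instance places all the variance of the return on these $\sqrt{LH\eps}$ decisions.

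\section{Conclusion}

Under the standard smoothness assumption, averaged Q-learning becomes Gaussian and minimax optimal after about $L^2\rho^{-1}(1-\gamma)^{-5}$ samples, and no estimator becomes Gaussian sooner. These are worst-case statements on the scale $\sigma_*$. An entry of much smaller variance may need more samples before its standardized error is normal. For single trajectories, the lower bounds require $\rho$ to be polynomially small. We have not shown that the mixing term in $K_*$, the last term of \eqref{eq:joint}, or the parameter dependence in Corollary~\ref{cor:limit} is optimal.

\appendix

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

Put $n=\rho K$, $\eps_K=\sigma_*/\sqrt K=\sqrt{H^3/n}$, $k_0=K/4$ and $m=\tau\lceil30\log_2K\rceil$. Let $\cF_k$ be generated by $x_k$ and all earlier transitions, and let $e_x$ be a coordinate vector. ``With high probability'' (w.h.p.) means with probability at least $1-CK^{-10}$. The classical inequalities that we use are stated in Lemma~\ref{lem:tools}.

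In this appendix we assume, for a large $C_0$ and a small $c_1$, that
\begin{equation}\label{eq:standing}
\Lambda\ge C_0\ell,\qquad \ba\le c_1/(\tau H\ell^2).
\end{equation}
Then $n\ge(C_0/c_1)\tau H^2\ell^3$. So $K$ is large, and it exceeds $|\cS||\cA|$, $H^2/\rho$ and $4mH$. For $k_0\le k\le K$ it follows that
\begin{equation}\label{eq:slow}
\ba\le\alpha_k\le4\ba,\qquad\alpha_k\le e^{1/H}\alpha_{k+m}.
\end{equation}
By submultiplicativity of mixing, the law of $x_{k+m}$ given $\cF_k$ is within $K^{-30}$ of $p$ in total variation. In particular,
\begin{equation}\label{eq:mix}
\PP(x_{k+m}=x\mid\cF_k)/p(x)\in[1-K^{-29},1+K^{-29}]\subset[e^{-1/H},e^{1/H}].
\end{equation}

Let $Q_k'$ be the Q-learning sequence driven by the same data with $Q'_{k_0}=Q^*$. Set $\Delta_k=Q_k'-Q^*$, with $\Delta_k=0$ for $k<k_0$, and
\[
N_k(s)=\max_aQ'_k(s,a)-V^*(s)=\max_a\{\Delta_k(s,a)-g(s,a)\}.
\]
For $k\ge k_0$ the update reads
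\begin{equation}\label{eq:rec}
\Delta_{k+1}=\Delta_k+\alpha_k\big(B_k(x_k)+\zeta_k\big)e_{x_k},
\end{equation}
where $B_k=\gamma PN_k-\Delta_k$ and $\zeta_k=\xi_k+\gamma(N_k(s_k')-PN_k(x_k))$. Given $\cF_k$, the variable $\zeta_k$ is centered and bounded by $2H$. If $\|\Delta_k\|\le1$, its conditional variance is at most $\ts(x_k)^2$, where $\ts=\sigma+1\le2H$.

\subsection{Error of the Iterates}

\begin{lemma}\label{lem:key}
Assume \eqref{eq:margin}, Assumption \ref{asm:mix} and \eqref{eq:standing}. Suppose that
\[
0<R/H\le t\le R\le1,\qquad Ht\min\{1,Lt\}\le R,\qquad\ba\le c_1Rt/(H^2\ell^2).
\]
Put $\omega(x)=C_1\ba\big(\ts(x)\sqrt{m\ell}+H\ell+mR\big)$, where $C_1$ is a large absolute constant. Then w.h.p.:
\begin{enumerate}
\item[(a)] $\|\Delta_k\|\le R$ and $|\Delta_k-\Delta_{k-m}|\le\omega$ for all $k\le K$;
\item[(b)] $\|Q_k-Q_k'\|\le K^{-10}$ for all $k\ge K/2$.
\end{enumerate}
\end{lemma}

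\begin{proof}
The constant $C_1$ is fixed first, and $c_1$ is then taken small. Sums over time start at $k_0$.

\textbf{Stopping.} Let $T_1$ be the first $k$ with $\|\Delta_k\|>R$. Let $T_2$ be the first $k$ with $|\Delta_k(x)-\Delta_j(x)|>\omega(x)/2$ for some $x$ and some $j\in[k-m,k]$. Put $T=\min\{T_1,T_2,K\}$.

Before $T_1$ we have $\|B_k\|\le2R$. Freedman's inequality for the differences $\alpha_i\zeta_i\ind\{x_i=x,\,i<T_1\}$ and a union bound give
\begin{equation}\label{eq:T2}
\PP(T_2\le\min\{T_1,K\})\le K^{-10}.
\end{equation}
One step changes an entry by at most $8\ba H\le\omega(x)/2$. Hence, on every sample path,
\begin{equation}\label{eq:mod}
|\Delta_k-\Delta_j|\le\omega\qquad\text{whenever } j,k\le T\text{ and }|k-j|\le m.
\end{equation}

\textbf{Choosing the Temperature.} Let $\lambda=100\ell/t$ and $\eta(x)=\lambda\omega(x)+2/H$. The hypotheses give
\begin{equation}\label{eq:small}
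100\ell\le\lambda R\le100H\ell,\qquad\lambda\ba H^2\le100c_1R,\qquad\ba H^2\ell\le c_1R,\qquad\ba m\ell H\le Cc_1.
\end{equation}
Each of the three terms of $\lambda\omega$ is then at most $Cc_1\ell$. For the first, use $(\lambda\ba\ts)^2m\ell\le4(\lambda\ba H^2)(\lambda\ba m\ell)$. Thus $e^{\eta}\le K$.

Define a softmax policy and its normalizer by
\[
Z(s)=\sum_ae^{-\lambda g(s,a)/2},\qquad\pi(a|s)=\frac{e^{-\lambda g(s,a)/2}}{Z(s)},\qquad z=\|P\log Z\|.
\]
We have $0\le\log Z(s)\le\ell\,\ind\{\gap(s)\le t\}+|\cA|e^{-\lambda t/2}$. So \eqref{eq:margin} gives $z\le\ell R/(Ht)+1/H$.

We claim that $r_+=12\lambda\ba\sigma^2+R/(4H)$ satisfies
\begin{equation}\label{eq:bonus}
\lambda r_+\ge z+4\ba\lambda^2\ts^2+2\eta.
\end{equation}
Indeed, $2C_1\lambda\ts\sqrt{m\ell}\le2\lambda^2\ts^2+C_1^2m\ell$ and $\ts^2\le2\sigma^2+2$. The right side of \eqref{eq:bonus}, divided by $\lambda$, is therefore at most
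\[
12\lambda\ba\sigma^2+\frac{z+4/H}{\lambda}+12\lambda\ba+\frac{C_1^2\ba m\ell}{\lambda}+2C_1\ba(H\ell+mR)
\le12\lambda\ba\sigma^2+(0.06+Cc_1)\frac RH .
\]
This proves the claim.

\textbf{A Supersolution.} With $\Phi=2H^2-(V^*)^2$, put
\[
v=12\lambda\ba\Phi+R/4,\qquad u=r_++\gamma Pv=12\lambda\ba(\sigma^2+\gamma P\Phi)+R/4.
\]
Lemma~\ref{lem:var} and \eqref{eq:small} give
\begin{equation}\label{eq:super}
0\le u\le R/2,\qquad u(s,a)\le v(s)+g(s,a)/2.
\end{equation}
Fix a sign $\varsigma\in\{-1,1\}$ and let $f_k=\exp(\lambda(\varsigma\Delta_k-u))$. Then
\[
e^{\lambda(\varsigma N_k(s)-v(s))}\le\sum_ae^{-\lambda g(s,a)/2}f_k(s,a)=Z(s)\,(\pi f_k)(s).
\]
For $\varsigma=1$, this follows from \eqref{eq:super} by bounding the maximum in $N_k$ by a sum. For $\varsigma=-1$, use $-N_k(s)\le-\Delta_k(s,\pi^*(s))$, which bounds the left side by the term $a=\pi^*(s)$.

Take logarithms, apply $\gamma P$, and use concavity of the logarithm:
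\begin{equation}\label{eq:jensen}
\lambda\gamma P(\varsigma N_k-v)\le z+\log h_k,\qquad h_k:=\gamma P^\pi f_k+(1-\gamma).
\end{equation}

\textbf{The One-Step Inequality.} On $\{x_k=x,\,k<T\}$, equation \eqref{eq:rec} gives
\[
\log f_{k+1}(x)=(1-\alpha_k)\log f_k(x)+\alpha_k\lambda\big[\gamma P(\varsigma N_k-v)-r_+\big](x)+\varsigma\lambda\alpha_k\zeta_k.
\]
Since $|\lambda\alpha_k\zeta_k|\le1$, we have $\E[e^{\varsigma\lambda\alpha_k\zeta_k}\mid\cF_k]\le\exp(4\alpha_k\ba\lambda^2\ts(x)^2)$. Combining this with \eqref{eq:bonus} and \eqref{eq:jensen},
\[
\E[f_{k+1}(x)\mid\cF_k]\le f_k(x)^{1-\alpha_k}\big(e^{-2\eta(x)}h_k(x)\big)^{\alpha_k}\le(1-\alpha_k)f_k(x)+\alpha_ke^{-2\eta(x)}h_k(x).
\]
If $x_k\ne x$, then $f_{k+1}(x)=f_k(x)$. Summing over $k<T$ and using $f_{k_0}\le1$ yields
\begin{equation}\label{eq:sum}
\E f_T(x)+\E\sum_{k<T}\alpha_k\ind\{x_k=x\}f_k(x)\le1+e^{-2\eta(x)}\,\E\sum_{k<T}\alpha_k\ind\{x_k=x\}h_k(x).
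\end{equation}

\textbf{Removing the Indicators.} Let $S(x)=\E\sum_{k<T}\alpha_kf_k(x)$, which is finite. For $k\ge k_0+m$, \eqref{eq:mod} gives
\[
\ind\{k<T\}\alpha_kf_k(x')\le e^{\lambda\omega(x')}\ind\{k-m<T\}\alpha_{k-m}f_{k-m}(x').
\]
The right side is $\cF_{k-m}$-measurable, so \eqref{eq:mix} applies. Comparing the first $m$ terms with time $k_0$, we obtain
\begin{equation}\label{eq:up}
\E\sum_{k<T}\alpha_k\ind\{x_k=x\}f_k(x')\le e^{\eta(x')}\big(p(x)S(x')+4\ba m\big).
\end{equation}
In the other direction, \eqref{eq:mix} gives $e^{-1/H}p(x)S(x)\le\E\sum_{j<T}\alpha_jf_j(x)\ind\{x_{j+m}=x\}$. If $j+m<T$, compare $\alpha_jf_j$ with $\alpha_{j+m}f_{j+m}$ by \eqref{eq:slow} and \eqref{eq:mod}. For the at most $m$ remaining indices, compare $f_j$ with $f_T$. This gives
\begin{equation}\label{eq:down}
e^{-\eta(x)}p(x)S(x)\le\E\sum_{k<T}\alpha_k\ind\{x_k=x\}f_k(x)+4\ba m\,\E f_T(x).
\end{equation}

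Put $\tilde S=e^\eta S$ and insert \eqref{eq:up} and \eqref{eq:down} into \eqref{eq:sum}. Since $4\ba m\le1/2$ and $e^\eta\le K$,
\[
\tfrac12\E f_T(x)+e^{-2\eta(x)}p(x)\tilde S(x)\le3K+\gamma e^{-2\eta(x)}p(x)\|\tilde S\|.
\]
Dropping the first term gives $\|\tilde S\|\le3K^4+\gamma\|\tilde S\|$, so $\|\tilde S\|\le3K^5$. The same display then gives $\E f_T(x)\le12K^5$.

On $\{T=T_1\}$, some pair and sign have $f_T(x)\ge e^{\lambda R/2}\ge K^{50}$, by \eqref{eq:super}. Markov's inequality gives $\PP(T=T_1)\le24K^{-44}$. Together with \eqref{eq:T2}, this proves (a).

\textbf{Forgetting the Initialization.} The distance $\|Q_k-Q'_k\|$ never increases. If it equals $\delta$ at the start of a time interval, each visit to $x$ in that interval gives
\[
|Q_{k+1}-Q'_{k+1}|(x)-\gamma\delta\le(1-\alpha_k)\big(|Q_k-Q_k'|(x)-\gamma\delta\big).
\]
By Lemma~\ref{lem:visits} and \eqref{eq:small}, w.h.p.\ every interval of length $\lceil4/(\rho\ba)\rceil$ contains at least $1/\ba$ visits to every pair. Over such an interval the distance is multiplied by at most $\gamma+(1-\gamma)/e\le1-1/(2H)$. At least $\Lambda H/40$ disjoint such intervals fit in $[K/4,K/2)$. The distance at time $K/2$ is thus at most $2He^{-\Lambda/80}\le K^{-10}$.
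\end{proof}

\subsection{Proof of Theorem \ref{thm:clt} and Corollary \ref{cor:limit}}

\begin{proof}
Let $\theta=\sqrt{K_*/K}$. Then $LH\eps_K\le\theta$, $\tau H^2/n\le\theta^2$ and $\Lambda\theta^2\le c\ell^{-2}$. Take
\[
R=t=c_1^{-1/2}\ell H\sqrt{\ba}=c_1^{-1/2}\ell\sqrt\Lambda\,\eps_K.
\]
For small $c$ we have $HLR\le1$ and $\ba\tau H\le\Lambda\theta^2\le c_1\ell^{-2}$. So Lemma~\ref{lem:key} applies. Write $G=(I-\gamma P^{\pi^*})^{-1}$, so that $A^{-1}=GD^{-1}$.

\textbf{Linearization.} Rewrite \eqref{eq:rec} as $\Delta_{k+1}=(I-\alpha_kA)\Delta_k+\alpha_k(\xi_ke_{x_k}+w_k)$, where
\[
w_k=\underbrace{(\zeta_k-\xi_k)e_{x_k}}_{\text{Term (1)}}+\underbrace{(e_{x_k}e_{x_k}^\top-D)B_k}_{\text{Term (2)}}+\underbrace{\gamma D(PN_k-P^{\pi^*}\Delta_k)}_{\text{Term (3)}}.
\]
Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
\sum_{k=K/2}^{K-1}\Delta_k=\sum_{j=k_0}^{K-1}\Psi_j(\xi_je_{x_j}+w_j).
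\end{equation}
Let $W(x)=\max_J|\sum_{k\in J}w_k(x)|/(Kp(x))$, where $J$ ranges over subintervals of $[k_0,K)$. We bound the contribution of each term to $W$, w.h.p. In martingale bounds we insert the adapted indicator that the relevant iterate has error at most $R$; w.h.p.\ this changes nothing. By Lemma~\ref{lem:visits}, each pair $x$ is visited at most $2Kp(x)$ times.

\textbf{Term (1).} These are martingale differences bounded by $2R$. By Freedman's inequality they contribute at most $CR\sqrt{\ell/n}$.

\textbf{Term (2).} With $B_{k-m}$ in place of $B_k$, Lemma~\ref{lem:visits} bounds the contribution by $CR\sqrt{m\ell/n}$. The replacement costs at most $3\max_k|B_k-B_{k-m}|(x)$.

If $\gap(s)>2R$, then $N_k(s)=\Delta_k(s,\pi^*(s))$ for all $k\le K$. The other states have probability at most $LR\le1/H$ under each $P(\cdot|x)$. Lemma~\ref{lem:key}(a) therefore gives
\[
|B_k-B_{k-m}|\le\omega+\gamma P^{\pi^*}\omega+\|\omega\|/H.
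\]

\textbf{Term (3).} We have $0\le N_k(s)-\Delta_k(s,\pi^*(s))\le2R\,\ind\{\gap(s)\le2R\}$. By \eqref{eq:margin}, the contribution is at most $LR^2$.

\textbf{Combining the Terms.} The matrix $G$ has row sums $H$, and $G=I+\gamma GP^{\pi^*}$. Using $G\sigma\le\sqrt2H^{3/2}$ from Lemma~\ref{lem:var},
\[
\|GW\|\le C\Big(HR\sqrt{m\ell/n}+HLR^2+\ba H^{3/2}\sqrt{m\ell}+\ba H^2\ell+\ba HmR\Big).
\]
Recall that $\ba=\Lambda H/n$. Up to powers of $\ell$, the five terms are at most $\eps_K$ times $\sqrt\Lambda\theta$, $\Lambda\theta$, $\Lambda\theta$, $\Lambda\eps_K$ and $\Lambda^{3/2}\theta^2$, respectively. Each of these is at most $\Lambda\theta$.

Now define
\[
M=\sqrt{2/K}\sum_{j=k_0}^{K-1}\Psi_je_{x_j}\xi_j.
\]
By \eqref{eq:unroll}, Lemma~\ref{lem:psi}(a) and Lemma~\ref{lem:key}(b), w.h.p.\ $\|X_K-M\|\le C\sqrt K\|GW\|+K^{-9}$. Both vectors are always bounded by $CK^{3/2}$, and $\sigma_*\theta\ge K^{-1/2}$. Hence
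\begin{equation}\label{eq:lin}
\E\|X_K-M\|\le\sigma_*\tilde O(\Lambda\theta).
\end{equation}

\textbf{One Entry.} Fix $x$ and let $v=\Gamma_K(x,x)$. Cut $[k_0,K)$ into blocks of length $m$, completing the last one with zero weights, and write $M(x)=\sum_iY_i$ accordingly. The $Y_i$ are martingale differences, and $\sum_i\E Y_i^2=v+O(K^{-20})$ by \eqref{eq:mix}.

By Freedman's inequality, w.h.p.\ all sums of $\xi_j\ind\{x_j=y\}$ over intervals of length at most $m$ are bounded by $C(\sigma(y)\sqrt{m\ell}+H\ell)$. Lemmas \ref{lem:var} and \ref{lem:psi}(a) then give, w.h.p.,
\[
\max_i|Y_i|\le B:=\frac{C(H^{3/2}\sqrt{m\ell}+H^2\ell)}{\rho\sqrt K}\le\sigma_*\tilde O(\theta).
\]
Since $\sum_i|Y_i|\le CK^{3/2}$ always and $B\ge K^{-1/2}$, we get $\sum_i\E|Y_i|^3\le C(Bv+B^3)$.

If $v\le B^2$, second moments alone give $\cW_1(M(x),\cN(0,v))\le CB$. Suppose that $v>B^2$. Given the pairs $(x_{k_0+im})_i$, the blocks are independent, and the law of each depends only on the two pairs at its ends. The joint law of these pairs is within $K^{-29}$ in total variation of an i.i.d.\ sample from $p$. Replace it by that law, keeping the conditional laws of the blocks, which are all defined by \eqref{eq:mix}.

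The sequence $(Y_i)$ is now 1-dependent. The Wasserstein distance, the means and the moments above change by $O(K^{-20})$. After centering, Lemma~\ref{lem:tools}(b) gives $\cW_1(M(x),\cN(0,v))\le CB$ in this case too. With \eqref{eq:lin}, this proves \eqref{eq:entry}.

\textbf{The Whole Table.} Generate the data from time $k_0$ on as follows. Each pair $y$ has its own independent list of i.i.d.\ next states, and each visit to $y$ uses the next item. Apply Lemma~\ref{lem:tools}(c) to each list separately. This gives independent Brownian motions $\mathbf B_y$ such that, w.h.p., the sum of the first $i$ noises at $y$ is within $CH\ell$ of $\sigma(y)\mathbf B_y(i)$ for all $i\le K$.

By Lemma~\ref{lem:visits}, the number of visits to $y$ in $[k_0,k)$ is within $C\sqrt{Kp(y)m\ell}$ of $(k-k_0)p(y)$. Put $Z_k(y)=\sigma(y)\mathbf B_y((k-k_0)p(y))$. The Gaussian tail bound for Brownian oscillations gives, w.h.p.\ and for all $y$ and $k\le K$,
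\[
\Big|\sum_{j=k_0}^{k-1}\xi_j\ind\{x_j=y\}-Z_k(y)\Big|\le CH\ell+C\sigma(y)\sqrt\ell\,\big(Kp(y)m\ell\big)^{1/4}.
\]
The vector $\tilde M=\sqrt{2/K}\sum_j\Psi_j(Z_{j+1}-Z_j)$ has law $\cN(0,\Gamma_K)$. Apply Lemmas \ref{lem:var} and \ref{lem:psi}(a), and use Cauchy--Schwarz on the exceptional event:
\[
\E\|M-\tilde M\|\le\sigma_*\tilde O\big(\sqrt{H/n}+(\tau/n)^{1/4}\big).
\]
Since $H/n\le\theta^2$, this and \eqref{eq:lin} prove \eqref{eq:joint}.

Finally, by Lemma~\ref{lem:psi}(b), replacing $\Gamma_K$ by $\Gamma$ adds $C\sigma_*/\Lambda$ to \eqref{eq:entry} and $C\sigma_*\sqrt{\ell/\Lambda}$ to \eqref{eq:joint}. Both values of $\Lambda$ in Corollary~\ref{cor:limit} are admissible when $K\ge C\ell^5K_*$, and they give the stated rates.
\end{proof}

\section{Proof of Theorem \ref{thm:imp}}\label{app:imp}

The mean of a bounded estimator is close to a low-degree polynomial in the unknown parameter, while $Q^*$ has a kink. This way of using polynomials is familiar from the estimation of nonsmooth functionals \cite{cai}.

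\subsection{Hard Instances}\label{app:core}

Both lower bounds start from a \emph{core} MDP with at most five states, actions $\{1,2\}$ and $V^*\ge H/2$. It has one decision state $\mathsf d$, which is entered with probability at most $q$ from any pair. At every other state, action $2$ copies action $1$ with the reward lowered by $1$, so we describe only action $1$. Since $L\ge4$, condition \eqref{eq:margin} holds whenever
\begin{equation}\label{eq:q}
q\le L\gap(\mathsf d)/4.
\end{equation}
Under independent sampling, each pair gets probability $\rho$, and the remaining mass is added to a pair at the absorbing state $\mathsf b$ of the core.

For a single trajectory, put $\vartheta=\sqrt{10\rho}$ and suppose that
\begin{equation}\label{eq:wrap}
\vartheta\le\min\{q,1/(8H)\}.
\end{equation}
Add a state $\mathsf o$ and an action $0$. At a core state, action $0$ has reward $-1$ and leads to $\mathsf o$. At $\mathsf o$, action $0$ has reward $0$ and the others have reward $-1$. Each action at $\mathsf o$ leads to a uniform core state with probability $\vartheta$, and stays at $\mathsf o$ otherwise.

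The behavior policy is uniform at $\mathsf o$. At a core state it plays actions $1$ and $2$ with probability $\vartheta$ each. The initial state is drawn from $P(\cdot|\mathsf o,0)$.

We have $V^*(\mathsf o)\le\vartheta H^2\le H/2$. So $Q^*$ is unchanged on the core, every new suboptimal action loses at least $1$, and \eqref{eq:margin} still holds. From any state, the next state is $\mathsf o$ with probability at least $1-2\vartheta$. Hence Assumption~\ref{asm:mix} holds with $\tau=2$ and $\min p\ge(1-2\vartheta)\vartheta^2/5\ge\rho$. Moreover, $x_k$ is a core pair with probability at most $4\vartheta^2=40\rho$ given $\cF_{k-2}$, and unconditionally for $k=0,1$.

\subsection{Proof of Theorem \ref{thm:imp}}

\begin{proof}
\textbf{The Family.} For $|u|\le1/2$, define a core with the following five states.
\begin{itemize}
\item The state $\mathsf b$ is absorbing with reward $1/2$.
\item The states $\mathsf z$ and $\mathsf z'$ have reward $1$. They move to $\mathsf b$ with probabilities $(1+u)/H$ and $1/H$, respectively, and otherwise stay.
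\item At $\mathsf d$ both actions have reward $1/2$. Action $1$ leads to $\mathsf z$ and action $2$ to $\mathsf z'$.
\item The state $\mathsf w$ has reward $1/2$. It moves to $\mathsf d$ with probability $q\le1/H$, and otherwise stays.
\end{itemize}
Writing $\bar V=V^*-H/2$, we find
\[
\bar V(\mathsf z)=\frac{H/2}{1+\gamma(1+u)},\qquad\bar V(\mathsf d)=\gamma\max\{\bar V(\mathsf z),\bar V(\mathsf z')\},\qquad\bar V(\mathsf w)=\frac{\gamma q\,\bar V(\mathsf d)}{1-\gamma+\gamma q},
\]
and $\bar V(\mathsf z')$ is the first expression at $u=0$. Thus $H|u|/30\le\gap(\mathsf d)\le H|u|$. Let $x=(\mathsf w,1)$ and let $\psi(u)$ be the value of $Q^*(x)$. Then, for $u\ge0$,
\begin{equation}\label{eq:kink}
\psi(u)=\psi(0),\qquad H^2qu/120\le\psi(-u)-\psi(0)\le Hu.
\end{equation}
Given $u_0>0$, we take $q=\min\{1/H,LHu_0/120\}$. Then \eqref{eq:q} holds whenever $|u|\ge u_0$.

\textbf{The Likelihood Ratio.} The density of the data under $u$ with respect to their law under $u=0$ is $\mathcal L_u=\prod_{k<K}(1+u\phi_k)$. If $x_k\in\{(\mathsf z,1),(\mathsf z,2)\}$, then $\phi_k=1$ for a move to $\mathsf b$ and $\phi_k=-1/(H-1)$ for a stay. Otherwise $\phi_k=0$.

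Let $u$ be complex with $|u|\le1$. At a visit to one of these two pairs, $|1+u\phi_k|^2$ has conditional mean $y=1+|u|^2/(H-1)$. Dividing by $y$ defines a new transition law at $\mathsf z$. Hence $\E_0|\mathcal L_u|^2=\tilde\E y^{\nu}$, where $\nu$ counts these visits and $\tilde\E$ refers to the new law.

Under either sampling scheme, time $k$ is such a visit with probability at most $40\rho$ given $\cF_{k-2}$. Cauchy--Schwarz over even and odd times gives
\[
\E_0|\mathcal L_u|^2\le\exp\big(20n(y^2-1)\big)\le\exp(Cn|u|^2/H).
\]
Choose $u_1=c_2\sqrt{H/n}$ with a small $c_2\le1/2$. Then $Hu_1=c_2\eps_K$ and
\begin{equation}\label{eq:chi}
\E_0|\mathcal L_u|^2\le5/4\qquad\text{for }|u|\le2u_1.
\end{equation}

\textbf{Polynomial Approximation.} Let $J=\lceil C_2\log(2+K/K_*)\rceil$ with $C_2$ large, and let $u_0=u_1/J^2$. Suppose that for each $u$ with $u_0\le|u|\le u_1$, some $v\le4\sigma_*^2$ makes the distance in the theorem at most $\delta\sqrt{K/2}$. It suffices to show that $\delta\ge c\,\eps_K\chi$.

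Let $Y$ be $\hat Q(x)-\psi(0)$ clipped to $[-J\eps_K,J\eps_K]$. Clipping is 1-Lipschitz. Applied to a normal variable with mean at most $\eps_K$ in absolute value and standard deviation at most $3\eps_K$, it changes the mean by at most $C2^{-J}\eps_K$. Therefore
\[
|\E_uY-(\psi(u)-\psi(0))|\le\delta+C2^{-J}\eps_K\qquad(u_0\le|u|\le u_1).
\]
By \eqref{eq:chi}, the polynomial $u\mapsto\E_0[Y\mathcal L_u]$ is bounded by $2J\eps_K$ on the disc $|u|\le2u_1$. By Cauchy's estimates, its Taylor polynomial $F$ of degree $J$ approximates it within $2J2^{-J}\eps_K$ on $[-u_1,u_1]$. So
\[
|F(u)-(\psi(u)-\psi(0))|\le\delta':=\delta+CJ2^{-J}\eps_K\qquad(u_0\le|u|\le u_1).
\]

By \eqref{eq:kink}, $|F|\le\delta'$ on $[u_0,u_1]$. Rescale this interval to $[-1,1]$. The point $-u_0$ then lies outside it by $4u_0/(u_1-u_0)\le8/J^2$, so Lemma~\ref{lem:tools}(e) gives $|F(-u_0)|\le e^4\delta'$. Using \eqref{eq:kink} once more,
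\[
(1+e^4)\delta'\ge H^2qu_0/120\ge cJ^{-4}\eps_K\min\{1,LH\eps_K\}.
\]
Since $\tau=2$, we have $LH\eps_K\ge\sqrt{K_*/(2K)}$. For large $C_2$, the term $CJ2^{-J}\eps_K$ can be absorbed into the right side, and $\delta\ge c\,\eps_K\chi$ follows.

Finally, $q\ge c\chi/H$. So the condition on $\rho$ in the theorem implies \eqref{eq:wrap}.
\end{proof}

\section{Proof of Theorem \ref{thm:sc}}

\subsection{Upper Bound}

\begin{proof}[Proof of (a)]
Take $R=\eps/2$ and $t=R/\kappa$. If $\kappa=H$, then $Ht=R$. Otherwise $\kappa^2\ge LH\eps$, so $HLt^2\le R$. The stepsize $\ba=C_0H\ell/n$ meets both upper bounds required by Lemma~\ref{lem:key} when $n\ge C\ell^3(\kappa H^3/\eps^2+\tau H^2)$. The expected maximal error is then at most $\eps/2+K^{-10}+CHK^{-10}\le\eps$.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of (b)]
\textbf{The Case $\kappa<4$.} Here a two-point argument covers all estimators. Use the family of Appendix~\ref{app:imp} with sample size $K'=\lceil4cH^3/(\rho\eps^2)\rceil\ge K$ and with $u_0=u_1$. For large $H$ we have $K'\ge H/\rho$.

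By \eqref{eq:chi}, the laws for $u=\pm u_1$ are within $1/2$ in total variation. Their values of $Q^*(\mathsf z,1)$ differ by at least $Hu_1/15$. So one of them has expected error at least $Hu_1/60=c_2\eps_{K'}/60$, which exceeds $\eps$ for small $c$. Also $q\ge\min\{1/H,\eps\}$, so \eqref{eq:wrap} holds in the trajectory case.

From now on $\kappa\ge4$, and hence $\kappa^2\le LH\eps$. As in \cite{gli}, the error will come from overestimation at a state with two competing actions.

\textbf{The Instance.} Put $q=\kappa/H$ and $\delta=4\eps/\kappa\le1$. The core has four states.
\begin{itemize}
\item The states $\mathsf g$ and $\mathsf b$ are absorbing, with rewards $1$ and $1/2$.
\item The state $\mathsf w$ has reward $3/4$. It moves to $\mathsf d$ with probability $q$, and otherwise stays.
\item At $\mathsf d$ the two actions have rewards $3/4$ and $3/4-\delta$. Both lead to $\mathsf g$ and to $\mathsf b$ with probability $1/(2\kappa)$ each, and otherwise to $\mathsf w$.
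\end{itemize}
Then $V^*(\mathsf w)=V^*(\mathsf d)=3H/4$ and $\gap(\mathsf d)=\delta$, so \eqref{eq:q} holds.

Consider a reduced recursion that updates only $(\mathsf w,1)$, $(\mathsf d,1)$ and $(\mathsf d,2)$. As next-state values it uses $H$ at $\mathsf g$, $H/2$ at $\mathsf b$, the entry $(\mathsf w,1)$ at $\mathsf w$, and the larger of its two entries at $\mathsf d$. It starts from $H$ at $(\mathsf w,1)$ and from $Q^*$ at $\mathsf d$.

By induction, the true iterates satisfy $Q_k(\mathsf g,1)\ge H$ and $Q_k(\mathsf b,1)\ge H/2$. The updates are monotone, so the true iterates dominate the reduced ones. It suffices to show that the reduced iterates, which we now call $Q_k$, are biased upward.

Suppose first that sampling is independent and that the three pairs have a common probability $p_0\le\min\{3\rho,1/8\}$. Call $\nu_k=p_0\alpha_k$ the \emph{mass} of time $k$.

\textbf{The Mean Recursion.} Let $U_k=Q_k(\mathsf d,1)-Q_k(\mathsf d,2)-\delta$. Then $U_0=0$ and
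\begin{equation}\label{eq:U}
U_{k+1}=(1-\nu_k)U_k+d_k,
\end{equation}
where $d_k$ is centered given the transitions before time $k$. In particular $\E U_k=0$. The expected gain from the maximum at $\mathsf d$ therefore satisfies
\[
\mu_k:=\E\max\{0,-U_k-\delta\}\ge\max\{0,\tfrac12\E|U_k|-\delta\}.
\]
Let $b_k$ and $b_k'$ be the biases at $(\mathsf w,1)$ and $(\mathsf d,1)$. They obey
\begin{align*}
b_{k+1}&=(1-\nu_k)b_k+\nu_k\gamma\big((1-q)b_k+q(b_k'+\mu_k)\big),\\
b'_{k+1}&=(1-\nu_k)b_k'+\nu_k\gamma(1-1/\kappa)b_k,
\end{align*}
so both are nonnegative. Put $Y_k=b_k+\gamma qb_k'$. Since $1-\gamma+\gamma q(1-\gamma+\gamma/\kappa)\le3/H$,
\begin{equation}\label{eq:Y}
Y_0=H/4,\qquad Y_{k+1}\ge(1-3\nu_k/H)Y_k+\gamma q\nu_k\mu_k\ge e^{-6\nu_k/H}Y_k+\tfrac12q\nu_k\mu_k.
\end{equation}

\textbf{Large Steps Create Noise.} Cut time greedily into consecutive blocks of mass between $1/4$ and $1/2$, leaving at most one incomplete block at the end. For a large constant $C_3$, let $\alpha_*=C_3^2\delta^2\kappa/H^2$. Call a block \emph{noisy} if its times with $\alpha_j\ge\alpha_*$ have mass at least $1/8$.

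The times with $\alpha_j<\alpha_*$ have total mass at most $p_0K\alpha_*\le48cC_3^2H$. If the constant $c$ of the theorem is small in terms of $C_3$, at most $H/2$ blocks fail to be noisy.

Let $k$ lie in the block that follows a noisy block $\mathcal B$. We claim that
\begin{equation}\label{eq:noise}
\E|U_k|\ge c_3H\min\big\{\sqrt{\alpha_*/\kappa},\,1/(\kappa\log\kappa)\big\},
\end{equation}
where $c_3>0$ does not depend on $C_3$.

By \eqref{eq:U}, $U_k$ is a sum of the $d_j$ with deterministic weights, and the weights of $j\in\mathcal B$ are at least $1/4$. Given the past, the values of $d_j$ on the transitions $(\mathsf d,1,\mathsf g)$ and $(\mathsf d,1,\mathsf b)$ differ by $\alpha_j\gamma H/2$. So on one of the two, which can be chosen from the past, $|d_j|\ge\alpha_jH/8$. Let $I_j$ be the indicator of the chosen transition. The $I_j$ are i.i.d.\ with mean $p_0/(2\kappa)$. Lemma~\ref{lem:tools}(d) gives
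\begin{equation}\label{eq:weak}
\E|U_k|\ge\frac H{96}\,\sup_{y>0}\ y\,\PP\Big(\sum_{j\in\mathcal B}\alpha_j^2I_j\ge y^2\Big).
\end{equation}

Suppose that the times in $\mathcal B$ with $\alpha_*\le\alpha_j\le1/\kappa$ have mass at least $1/16$. Let $Z=\sum\alpha_jI_j$ over these times. Then $\E Z\ge1/(32\kappa)$ and $\operatorname{Var}Z\le\E Z/\kappa\le32(\E Z)^2$. By the Paley--Zygmund inequality, $Z\ge1/(64\kappa)$ with probability at least $1/132$. Taking $y^2=\alpha_*/(64\kappa)$ in \eqref{eq:weak} proves \eqref{eq:noise}.

Otherwise, the times in $\mathcal B$ with $\alpha_j>1/\kappa$ have mass at least $1/16$. For some $y\ge1/\kappa$, those with $\alpha_j\in(y,2y]$ then have mass at least $1/(C\log\kappa)$. There are at least $1/(Cp_0y\log\kappa)$ such times. At least one of them has $I_j=1$ with probability at least $\min\{1,1/(y\kappa\log\kappa)\}/C$. This $y$ in \eqref{eq:weak} again proves \eqref{eq:noise}.

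If $H/\log H\ge4C_3$, the right side of \eqref{eq:noise} is at least $c_3C_3\delta$. For large $C_3$, we conclude that $\mu_k\ge c_3C_3\delta/4$ throughout every block that follows a noisy block.

\textbf{Every Iterate Is Biased.} Fix $k\le K$. If $\sum_{j<k}\nu_j\le H$, then \eqref{eq:Y} gives $Y_k\ge e^{-6}H/4\ge4\eps$ for large $H$.

Otherwise, take an interval $[j,k)$ of mass between $H$ and $H+1$. It contains at least $2H-2$ complete blocks, of which at least $H$ follow a noisy block. By \eqref{eq:Y},
\[
Y_k\ge e^{-12}\cdot\frac q2\cdot\frac H4\cdot\frac{c_3C_3\delta}{4}=\frac{e^{-12}c_3C_3}{8}\,\eps\ge4\eps
\]
for large $C_3$. Thus $b_k+b_k'\ge4\eps$ for every $k\le K$. Any convex combination of the iterates then has bias at least $2\eps$ at one of the two entries.

\textbf{A Single Trajectory.} Use the extension in Appendix~\ref{app:core}; condition \eqref{eq:wrap} holds because $q\ge1/H$. For each $k$, draw independently a state $s_k^\circ\sim P(\cdot|\mathsf o,0)$ and an action $a_k^\circ$ from the behavior policy of the core states. The trajectory uses $s_k=s_k^\circ$ when $k=0$ or $s_{k-1}=\mathsf o$. It uses $a_k=a^\circ_k$ when $s_k\ne\mathsf o$.

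The pairs $(s_k^\circ,a_k^\circ)$ are i.i.d., and each core pair has probability $p_0=\vartheta^2/4\le3\rho$. So the analysis above applies to the reduced recursion driven by them.

Couple the next states whenever the two schemes sample the same core pair. They can then disagree about a core transition at time $k$ only if $s_{k-1}\ne\mathsf o$, $a_k^\circ\ne0$, and either $a^\circ_{k-1}\ne0$ or $s_k^\circ\ne\mathsf o$. This has probability at most $2\vartheta\cdot2\vartheta\cdot3\vartheta$. The two biases therefore differ by at most $24HK\vartheta^3\le CH^5\eps^{-2}\sqrt\rho\le\eps$, which completes the proof.
\end{proof}

\section{Supporting Lemmas}

\begin{lemma}\label{lem:margin}
Assumption \ref{asm:L} is equivalent to \eqref{eq:margin}.
\end{lemma}

\begin{proof}
Let $Q-Q^*$ equal $-t$ at the pairs $(s,\pi^*(s))$ and $t$ elsewhere. The greedy policy differs from $\pi^*$ wherever $\gap<2t$, so the assumption gives $2t\,P(\gap(s')<2t\mid x)\le Lt^2$. Limits from the right yield \eqref{eq:margin}.

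Conversely, if $\|Q-Q^*\|=t$, the greedy policy can differ from $\pi^*$ only where $\gap\le2t$. By \eqref{eq:margin}, the norm in the assumption is at most $2t\cdot Lt/2$.
\end{proof}

The next lemma is a potential-function form of the total variance bound of \cite{azar}.

\begin{lemma}\label{lem:var}
Let $\Phi=2H^2-(V^*)^2$ and $G=(I-\gamma P^{\pi^*})^{-1}$. For $x=(s,a)$,
\[
\sigma^2(x)+\gamma P\Phi(x)\le\min\{2H^2,\ \Phi(s)+2Hg(x)\}.
\]
Moreover, $G\sigma^2\le2H^2$, $G\sigma\le\sqrt2H^{3/2}$ and $\Gamma(x,x)\le2\sigma_*^2$.
\end{lemma}

\begin{proof}
Let $\varphi=\sigma^2+\gamma P\Phi$. Since $\sigma^2=\gamma^2P(V^*)^2-(\gamma PV^*)^2$, we have
\[
\varphi(x)\le2\gamma H^2-(\gamma PV^*(x))^2=2H^2-2H-\big(V^*(s)-g(x)-r(x)\big)^2.
\]
The last square is at least $V^*(s)^2-2Hg(x)-2H$, which proves the first claim.

It follows that $P^{\pi^*}\varphi\le P\Phi$. Hence $\sigma^2\le(I-\gamma P^{\pi^*})\varphi$ and $G\sigma^2\le\varphi\le2H^2$. The matrix $G$ is nonnegative with row sums $H$, so Cauchy--Schwarz gives the bound on $G\sigma$. Finally, $\Gamma(x,x)=\sum_yG(x,y)^2\sigma^2(y)/p(y)\le(H/\rho)\,G\sigma^2(x)$.
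\end{proof}

The following two lemmas use the setting of Appendix~\ref{app:clt}.

\begin{lemma}\label{lem:visits}
For each $x$, let $b_k(x)\in[-1,1]$ be $\cF_{k-m}$-measurable. Then w.h.p., for all $x$ and all intervals $J\subset[k_0,K)$,
\[
\Big|\sum_{k\in J}\big(\ind\{x_k=x\}-p(x)\big)b_k(x)\Big|\le C\big(\sqrt{|J|p(x)m\ell}+m\ell\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mix}, replacing $p(x)$ by $\PP(x_k=x\mid\cF_{k-m})$ changes the sum by at most $1$. Each residue class modulo $m$ then gives a martingale with increments at most $1$ and predictable variance at most $2p(x)(|J|/m+1)$. Apply Freedman's inequality, add the $m$ bounds, and take a union bound.
\end{proof}

\begin{lemma}\label{lem:psi}
(a) For any vectors $h_j$ and any interval $J_0\subset[k_0,K)$,
\[
\Big|\sum_{j\in J_0}\Psi_jh_j\Big|\le CA^{-1}\max_{J\subset J_0}\Big|\sum_{j\in J}h_j\Big|,
\]
where the maximum is entrywise and over intervals.

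(b) We have $|\Gamma_K(x,x)^{1/2}-\Gamma(x,x)^{1/2}|\le C\sigma_*/\Lambda$, and in particular $\Gamma_K(x,x)\le4\sigma_*^2$. Also $\cW_1(\cN(0,\Gamma_K),\cN(0,\Gamma))\le C\sigma_*\sqrt{\ell/\Lambda}$.
\end{lemma}

\begin{proof}
For $j<k$, let $\Pi_{j,k}=\prod_{i=j+1}^{k-1}(I-\alpha_iA)$. This matrix is nonnegative, with row sums at most $(1-\ba\rho/H)^{k-j-1}$.

Let $z_{k_0}=0$ and $z_{k+1}=(I-\alpha_kA)z_k+\alpha_kh_k$. Then $z_k=\sum_{j<k}\alpha_j\Pi_{j,k}h_j$ and $\sum_{k=K/2}^{K-1}z_k=\sum_j\Psi_jh_j$. We also have $Az_k=h_k-(z_{k+1}-z_k)/\alpha_k$. Summation by parts gives
\[
\sum_{k=K/2}^{K-1}z_k=A^{-1}\sum_{k=K/2}^{K-1}h_k+\sum_{k=K/2}^K\iota_kA^{-1}z_k.
\]
Here $\iota_{K/2}=1/\alpha_{K/2}$, $\iota_K=-1/\alpha_{K-1}$, and $\iota_k=1/\alpha_k-1/\alpha_{k-1}$ in between, so that $\sum_k|\iota_k|\le2/\ba$. Since the $h_j$ are arbitrary,
\[
\Psi_j=A^{-1}\ind\{j\ge K/2\}+E_j,\qquad E_j=\alpha_j\sum_{k>j}\iota_k\Pi_{j,k}A^{-1}.
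\]

Now $(\Pi_{j,k}-\Pi_{j-1,k})A^{-1}=\alpha_j\Pi_{j,k}\ge0$. So $\Pi_{j,k}A^{-1}$ is nonnegative and increases with $j$ up to $A^{-1}$. The stepsizes are monotone and at most $4\ba$. Hence $|E_j|\le8A^{-1}$, and each sequence $j\mapsto\Psi_j(x,y)$ has supremum and total variation at most $CA^{-1}(x,y)$. Abel summation proves (a).

For (b), write $|F|_x=(F\Sigma F^\top)(x,x)^{1/2}$. This is a seminorm of the $x$-th row of $F$, and $|A^{-1}|_x^2=\Gamma(x,x)$. Since $\Sigma$ is diagonal, $|E_j|_x\le8\,\Gamma(x,x)^{1/2}$. The triangle inequality and Lemma~\ref{lem:var} give $|\Pi_{j,k}A^{-1}|_x\le\sqrt2\sigma_*(1-\ba\rho/H)^{k-j-1}$. Therefore
\[
\frac2K\sum_j|E_j|_x\le\frac{C\sigma_*H}{K\ba\rho}=\frac{C\sigma_*}{\Lambda}.
\]
It follows that $|\Gamma_K(x,x)-\Gamma(x,x)|\le C\,\Gamma(x,x)^{1/2}\sigma_*/\Lambda$, which implies the first claim.

For the second, build both Gaussian vectors from the same i.i.d.\ $\cN(0,\Sigma)$ inputs. Their difference is centered Gaussian, and its entries have variance $(2/K)\sum_j|E_j|_x^2\le C\sigma_*^2/\Lambda$. There are at most $K$ entries, so the expected maximum is at most $C\sigma_*\sqrt{\ell/\Lambda}$.
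\end{proof}

Finally, we state the classical results used above.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] (Freedman \cite{freedman}.) Let $S$ be a finite sum of martingale differences bounded by $b$, with predictable variance $V$. For $v,y>0$, $\PP(|S|\ge\sqrt{2vy}+by,\ V\le v)\le2e^{-y}$.
\item[(b)] (Stein's method under local dependence \cite[Section 4.7]{cgs}.) If $(Y_i)$ is a finite, centered, 1-dependent sequence whose sum has variance $v>0$, then $\cW_1(\sum_iY_i,\cN(0,v))\le Cv^{-1}\sum_i\E|Y_i|^3$.
\item[(c)] (Sakhanenko \cite{sakhanenko}.) Let $S_i$ be the partial sums of i.i.d.\ centered variables that are bounded by $b$ and have variance $\sigma^2$. They can be coupled with a standard Brownian motion $\mathbf B$ so that $\E\exp(cb^{-1}\max_{i\le K}|S_i-\sigma\mathbf B(i)|)\le1+K$.
\item[(d)] (Burkholder \cite{burkholder}.) For a finite martingale difference sequence $(d_j)$ and $y>0$, $y\,\PP(\sum_jd_j^2\ge y^2)\le3\,\E|\sum_jd_j|$.
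\item[(e)] (Chebyshev's extremal property.) If a real polynomial $F$ of degree at most $J$ satisfies $|F|\le1$ on $[-1,1]$, then $|F(\pm(1+y))|\le\cosh(J\operatorname{arccosh}(1+y))\le e^{J\sqrt{2y}}$ for $y\ge0$.
\end{enumerate}
\end{lemma}

\end{document}
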